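# Steering several linear stochastic systems to final probability distributions by a common feedback gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finitely many time-invariant linear stochastic systems, each with its own drift, input and noise matrices, that must all use the same time-varying state-feedback gain. We determine when such a gain can take their state covariances from arbitrary positive definite initial values exactly to arbitrary positive definite final values in a prescribed time. In dimension $n\ge2$, three conditions are necessary and sufficient. Each system must be controllable. The input matrices must satisfy a linear independence condition, which is one-sided for the noisy systems. Systems that have the same input matrix, and drifts differing by a multiple of the identity, must each have a noise direction of their own. These conditions put no bound on the number of systems. For one system they reduce to the covariance controllability theorem of Chen, Georgiou and Pavon, which we also strengthen: for a controllable system with $n\geq 2$, one gain reaches the target covariance exactly for every constant noise covariance of a given trace. We also treat nonzero means and scalar systems, and we close with an example on mixtures of inertial particles.

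## I. Introduction

Suppose that one signal $u$ is applied to $N$ linear systems

$$\dot x_i(t)=A_ix_i(t)+B_iu(t),\qquad A_i\in\mathbb R^{n\times n},\quad B_i\in\mathbb R^{n\times m}.$$

Their states can be placed independently at a time $T$ exactly when the parallel connection is controllable. This holds, for instance, if each pair $(A_i,B_i)$ is controllable and no two of the $A_i$ share an eigenvalue. One input can therefore serve any number of systems, as long as they differ enough. When the systems are driven by noise, the same statement applies to their means. It says nothing about their covariances, on which a deterministic input has no effect.

This paper answers the corresponding question for covariances. The shared signal is now a gain $K(t)$, which every system applies to its own state. The question arises when several species of particles are held in one trap, when a gain is broadcast to unlike agents, or when a plant is only known to belong to a finite list of models.

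For $N=1$ the answer is due to Chen, Georgiou and Pavon [1, Theorem 3]; a step of their proof is completed in [2]. If $(A,B)$ is controllable, then for each noise covariance a smooth gain joins any two positive definite state covariances in any given time. Liu and Tsiotras extended this to time-varying systems, proved existence and uniqueness of the minimum-energy control [3], and found the exact controllability condition in the time-varying case [4]. Abdelgalil and Georgiou [5], completing a program of Brockett [6], showed that the closed-loop transition matrix of a controllable pair can be made any matrix of positive determinant. Time-varying versions are in [7]. All of these results concern one plant and at most one known noise model.

Families of plants are the subject of ensemble control. That literature includes bilinear ensembles on compact or semisimple groups [8], [9], [10], and stochastic linear ensembles under open-loop inputs [11]. Periodic dynamic compensators are also known to stabilize finite families of discrete-time plants [12]. We know of no earlier criterion for the exact assignment of several covariances by one gain.

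The method of [1], [2] does not extend to this problem. It makes the covariance equation linear through the substitution $U=-\Sigma K'$, but for a family the new inputs are tied by the nonlinear constraints $\Sigma_i^{-1}U_i=\Sigma_j^{-1}U_j$. Nor can the noise be removed by superposition, as it is in [2], because noise now changes the answer. Two noise-free systems with the same input matrix can never be steered independently. In dimension $n\ge2$, any number of noisy controllable systems with the same input matrix can be, provided no two drifts differ by a multiple of the identity.

We use instead the Lie saturation method of Jurdjevic and Kupka [13], [14], whose use for a single noise-free system is suggested in [5, Remark 4]. Two further devices are borrowed. Separating systems by brackets that produce polynomials in their parameters is an idea from [8]. Speeding up a drift by conjugating it with a dilation appears in [15], [16]. The work here is to separate an arbitrary finite family by maneuvers that do not amplify the noise, and then to direct noise to one system at a time. Our results concern feasibility only; they give no bound on the gain or the control energy.

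Section II states the problems and derives three obstructions. Section III proves that there are no others when $n\ge2$. Section IV treats unknown noise, nonzero means and the case $n=1$. Section V gives an example.

## II. Steering by a common gain

### A. Formulation

Consider the systems

$$dx_i=A_ix_i\,dt+B_iu_i\,dt+Q_i^{1/2}dw_i,\qquad u_i=-K(t)x_i,\qquad i=1,\dots,N. \tag{1}$$

The matrices $A_i$, $B_i$ and $Q_i\ge0$ are constant, $w_i$ is a standard Wiener process, and $K:[0,T]\to\mathbb R^{m\times n}$ is integrable. Each $x_i(0)$ is Gaussian and independent of $w_i$. Until Section IV-B all means are zero.

We call the systems *members* of the family. Member $i$ is *noisy* if $Q_i\neq0$ and *noise-free* otherwise. A prime denotes transposition, $\mathcal R(\cdot)$ denotes the range, and $\mathcal S_n$ is the space of symmetric $n\times n$ matrices.

Let $\Phi_i(t,s)$ be the transition matrix of $A_i-B_iK(\cdot)$. The covariance of $x_i(T)$ is

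$$\Sigma_i(T)=\Phi_i(T,0)\Sigma_i(0)\Phi_i(T,0)'+W_i(T),\qquad W_i(T)=\int_0^T\Phi_i(T,t)Q_i\Phi_i(T,t)'\,dt. \tag{2}$$

In particular, a covariance that starts positive definite stays positive definite.

**Problem 1.** Given $T>0$ and matrices $\Sigma_i^0>0$, $\Sigma_i^T>0$, find one gain $K$ such that $\Sigma_i(0)=\Sigma_i^0$ leads to $\Sigma_i(T)=\Sigma_i^T$ for all $i$.

**Problem 2.** Given in addition nonempty sets $\mathcal Q_i$ of positive semidefinite matrices, find one gain that solves Problem 1 for every choice of $Q_i\in\mathcal Q_i$.

### B. Three obstructions

Put $\alpha_i=(\operatorname{tr}A_i)/n$. Two different members $i,j$ are *twins* if

$$B_i=B_j\qquad\text{and}\qquad A_i-\alpha_iI=A_j-\alpha_jI.$$

A *class* consists of a member and all its twins. For every gain,

$$\det\Phi_i(T,0)=\exp\big(n\alpha_iT-\operatorname{tr}B_i\kappa\big),\qquad \kappa=\int_0^TK(t)\,dt, \tag{3}$$

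and

$$e^{-\alpha_i(T-t)}\Phi_i(T,t)=e^{-\alpha_j(T-t)}\Phi_j(T,t)\qquad\text{for twins }i,j. \tag{4}$$

These identities lead to the second and third of the following conditions.

- **(C1)** Every pair $(A_i,B_i)$ is controllable.
- **(C2)** If $\sum_i\lambda_iB_i=0$, where the $\lambda_i$ are real and $\lambda_i\ge0$ for all noisy $i$, then all $\lambda_i$ vanish.
- **(C3)** If member $i$ has at least one twin, then $\mathcal R(Q_i)\not\subseteq\sum_{j\text{ twin of }i}\mathcal R(Q_j)$.

**Proposition 1.** Fix $T>0$ and the matrices $\Sigma_i^0>0$. If Problem 1 has a solution for every choice of the $\Sigma_i^T>0$, then (C1), (C2) and (C3) hold.

*Proof.* If $(A_i,B_i)$ is not controllable, some $p\neq0$ satisfies $p'e^{A_it}B_i=0$ for all $t$. The variance of $p'x_i(T)$ then does not depend on the gain.

Next, (2) and (3) give

$$\log\det\Sigma_i(T)\ \ge\ \log\det\Sigma_i^0+2n\alpha_iT-2\operatorname{tr}B_i\kappa,$$

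with equality for noise-free members. If $\lambda\ne0$ violates (C2), then $\sum_i\lambda_i\log\det\Sigma_i(T)$ has a lower bound that does not depend on the gain.

Finally, suppose that (C3) fails at $i$, and let $j$ run over the twins of $i$. For some $\gamma>0$ we have $Q_i\le\gamma\sum_jQ_j$ and $\Sigma_i^0\le\gamma\sum_j\Sigma_j^0$. By (2) and (4), every gain yields

$$\Sigma_i(T)\le\gamma\sum_je^{2|\alpha_i-\alpha_j|T}\,\Sigma_j(T).$$

In each of the three cases some targets are excluded. ∎

## III. Controllability of the statistics of a family

### A. Assignable covariances and transition laws

Our main result is the converse of Proposition 1.

**Theorem 3.** Let $n\ge2$. For a finite family (1), the following are equivalent.

1. For some $T>0$ and some $\Sigma_i^0>0$, Problem 1 has a solution for all $\Sigma_i^T>0$.
2. For all $T>0$, $\Sigma_i^0>0$ and $\Sigma_i^T>0$, Problem 1 has an infinitely differentiable solution.
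3. Conditions (C1), (C2) and (C3) hold.

For $N=1$, (C2) follows from (C1) and (C3) is empty. Taking $U=-\Sigma K'$ then gives the steering statement of [1, Theorem 3].

We shall prove more, namely that the two terms in (2) can be assigned separately. Call $(F_1,\dots,F_N)$ *consistent* at time $T$ if it obeys (3) and (4). That is, there is a $\kappa\in\mathbb R^{m\times n}$ with $\det F_i=\exp(n\alpha_iT-\operatorname{tr}B_i\kappa)$ for all $i$, and $e^{-\alpha_iT}F_i=e^{-\alpha_jT}F_j$ for twins. We need only the following consequence of (C2).

- **(H)** The convex hull of $B_1,\dots,B_N$ does not contain $0$.

**Theorem 4.** Let $n\ge2$ and assume (C1), (C3) and (H). Let $T>0$, let $(F_i)$ be consistent at time $T$, and let $W_i>0$ be given for each noisy member. Then there is a smooth gain with $\Phi_i(T,0)=F_i$ for all members and $W_i(T)=W_i$ for all noisy members.

In particular, for one controllable noisy system with $n\ge2$, the conditional law of $x(T)$ given $x(0)$ can be made any Gaussian law $\mathcal N(Fx(0),W)$ with $\det F>0$ and $W>0$. The results of [1] and [5] assign, respectively, only $F\Sigma^0F'+W$ and only $F$.

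The proofs occupy the rest of this section.

### B. Limits of gain schedules

Symbols without the index $i$ denote $N$-tuples, and operations on tuples act on each entry. For a set $C$ of members and a single matrix $X$, let $\langle X\rangle_C$ be the tuple that equals $X$ on $C$ and $0$ elsewhere.

The *effect* of a gain on $[0,t]$ is the triple $(t,\Phi(t,0),W(t))$. When one gain follows another, their effects multiply by the rule

$$(t,\Phi,W)(\tilde t,\tilde\Phi,\tilde W)=(t+\tilde t,\ \Phi\tilde\Phi,\ W+\Phi\tilde W\Phi'),$$

with the later one on the left. The triples with $t\in\mathbb R$, $\det\Phi_i>0$ and $W_i\in\mathcal S_n$ form a Lie group $\mathbb G$. Each pair $(\Phi_i,W_i)$ is represented faithfully by the matrix

$$\begin{bmatrix}\Phi_i&W_i(\Phi_i')^{-1}\\0&(\Phi_i')^{-1}\end{bmatrix}.$$

The Lie algebra of $\mathbb G$ consists of the triples $(a,X,D)$ with $a\in\mathbb R$, $X_i\in\mathbb R^{n\times n}$ and $D_i\in\mathcal S_n$, and

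$$\exp\tau(a,X,D)=\Big(a\tau,\ e^{\tau X},\ \int_0^\tau e^{sX}De^{sX'}ds\Big).$$

A constant gain $K$ applied for a time $\tau$ has the effect $\exp\tau\xi(K)$, where $\xi(K)=(1,A-BK,Q)$.

To obtain exact steering later, we approximate continuous families of effects. Let $\Theta$ be a compact metric space. A map $\Theta\to\mathbb G$ is *elementary* if it has the form

$$\theta\mapsto\exp\big(\tau_k(\theta)\xi(K_k)\big)\cdots\exp\big(\tau_1(\theta)\xi(K_1)\big),$$

with fixed matrices $K_j$ and continuous functions $\tau_j\ge0$. A map into $\mathbb G$ is *attainable* if it is a uniform limit of elementary maps. Products, uniform limits and continuous reparametrizations of attainable maps are attainable. Define

$$\mathfrak w=\{\xi:\ [0,1]\ni\tau\mapsto\exp\tau\xi\text{ is attainable}\},$$

$$\mathfrak c=\{X:(0,X,0)\in\mathfrak w\},\qquad \mathfrak e=\mathfrak c\cap(-\mathfrak c).$$

If $\xi\in\mathfrak w$ and $\tau(\theta)\ge0$ is continuous, then $\exp\tau(\theta)\xi=(\exp(\tau(\theta)\xi/k))^k$ is attainable, as one sees by taking $k\ge\max\tau$. The elements of $\mathfrak c$ generate motions that, in the limit, take no time and collect no noise.

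The next lemma lists standard saturation rules [13], [14] in this setting.

**Lemma 5.**

(a) $\mathfrak w$ is a closed convex cone containing every $\xi(K)$.

(b) If $Y\in\mathfrak e$ and $(a,X,D)\in\mathfrak w$, then $(a,\,e^YXe^{-Y},\,e^YDe^{Y'})\in\mathfrak w$.

(c) $\mathfrak e$ is a Lie algebra containing $(B_iK)_i$ for every $K$.

(d) If $J\in\mathfrak c$ and every $J_i$ is skew-symmetric, then $J\in\mathfrak e$.

*Proof.* (a) Only closure under sums needs comment. It follows from the product formula $(\exp(\tau\xi/k)\exp(\tau\eta/k))^k\to\exp\tau(\xi+\eta)$, which holds uniformly for $\tau\in[0,1]$.

(b) Multiply $\exp\tau(a,X,D)$ on the left by $(0,e^Y,0)$ and on the right by $(0,e^{-Y},0)$.

(c) By (a), $\mathfrak e$ is a linear space. By (b), it contains $e^{sY}Xe^{-sY}$ whenever $X,Y\in\mathfrak e$. Differentiating at $s=0$ gives $[Y,X]\in\mathfrak e$. Also $\varepsilon\,\xi(\mp K/\varepsilon)\to(0,\pm BK,0)$ as $\varepsilon\downarrow0$.

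(d) The tuples $e^{tJ}$ lie in a compact group, so $e^{t_kJ}\to I$ along some sequence $t_k\to\infty$. The attainable maps $\tau\mapsto(0,e^{(t_k-\tau)J},0)$ converge uniformly on $[0,1]$ to $\tau\mapsto(0,e^{-\tau J},0)$. ∎

### C. Acting on one class at a time

In Sections III-C and III-D we assume (C1) and (H). By (H) there is a $K_0$ with

$$\rho_i:=\operatorname{tr}B_iK_0>0\qquad\text{for all }i. \tag{5}$$

Let $\mathfrak h$ be the space of tuples $X$ that are constant on each class and satisfy $\operatorname{tr}X_i=\operatorname{tr}B_i\kappa$ for some $\kappa$ and all $i$. These are the motions that (3) and (4) allow. The central step is to show that all of them are available.

**Lemma 6.** Under (C1) and (H), $\mathfrak h\subseteq\mathfrak e$.

*Proof.* By Lemma 5(c), it suffices to show that $\langle X\rangle_C\in\mathfrak e$ for every class $C$ and every traceless matrix $X$. This is trivial for $n=1$, so let $n\ge2$.

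For a subspace $U\subseteq\mathbb R^n$, put

$$\mathfrak a(U)=\{X\in\mathbb R^{n\times n}:\ \mathcal R(X)\subseteq U,\ \operatorname{tr}X=0\}.$$

This space is spanned by the matrices $bd'$ with $b\in U$ and $d\perp b$. Indeed, take an orthonormal basis whose first $r$ vectors span $U$, and use $e_je_k'$ for $j\le r$, $k\neq j$, together with $(e_j+e_1)(e_j-e_1)'$ for $2\le j\le r$.

Say that $(C,U)$ is *free* if $\langle X\rangle_C\in\mathfrak e$ for all $X\in\mathfrak a(U)$.

*Step 1: separation by the input matrices.* Let $C$ be the set of all members whose input matrix has a given value $B_C$. We show that $(C,\mathcal R(B_C))$ is free.

For $u$ in a dense subset of $\mathbb R^m$, the vectors $b_i=B_iu$ are nonzero, and $b_i\ne b_j$ whenever $B_i\neq B_j$. Fix such a $u$. Choose $c$ so that the numbers $c'b_i$ are nonzero and are different for different $b_i$.

For every $d\in\mathbb R^n$, the tuple $L_d=(b_id')_i$ lies in $\mathfrak e$, as we see by taking $K=ud'$. Moreover,

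$$[L_c,L_d]=(b_i\nu_i')_i,\qquad \nu_i=(c'b_i)d-(d'b_i)c,\qquad \nu_i'b_i=0.$$

Each further bracket with $L_c$ multiplies the $i$th entry by $c'b_i$. Hence $(\pi(c'b_i)\,b_i\nu_i')_i\in\mathfrak e$ for every polynomial $\pi$.

Put $b=B_Cu$ and take $d\perp b$. By interpolation, choose $\pi$ so that $\pi(c'b_i)$ equals $1/c'b$ on $C$ and $0$ elsewhere. This gives $\langle bd'\rangle_C\in\mathfrak e$. These vectors $b$ are dense in $\mathcal R(B_C)$ and $\mathfrak e$ is closed, so the claim follows.

*Step 2: a maximal partition.* Consider partitions of the family into blocks $C$, each with a subspace $U_C$, such that:

- each block is a union of classes, and its members have the same input matrix $B_C$;
- $\mathcal R(B_C)\subseteq U_C$, and $(C,U_C)$ is free.

Step 1 provides one such partition. Choose one that maximizes the number of blocks plus $\sum_C|C|\dim U_C$. Call a block *complete* if it is a single class and $U_C=\mathbb R^n$. We must show that all blocks are complete.

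Suppose not. The numbers $\rho_i$ in (5) are constant on blocks. Rescale $K_0$ so that their maximum over the incomplete blocks is $1$. Let $M$ be the union of the incomplete blocks on which $\rho_i=1$.

*Step 3: stretching, waiting and contracting.* In each incomplete block $C$, choose any unit vector $b\in U_C$ and any vector $c$ with $c'b=1$. From now on, $b_i$ and $c_i$ denote the choices made for the block of $i$. Put

$$E_i=\rho_ib_ic_i'\ \text{ on incomplete blocks},\qquad E_i=\frac{\rho_i}{n}I\ \text{ on complete blocks}.$$

On each block $C$, the difference $E_i-B_iK_0$ is constant and lies in $\mathfrak a(U_C)$. Thus $E\in\mathfrak e$. Applying Lemma 5(a,b) to $\xi(0)$, we get

$$\big(e^{-s},\ \ e^{-s}e^{-sE}Ae^{sE},\ \ e^{-s}e^{-sE}Qe^{-sE'}\big)\in\mathfrak w. \tag{6}$$

On incomplete blocks, $e^{\pm sE_i}=I+(e^{\pm s\rho_i}-1)b_ic_i'$. Since all $\rho_i$ are positive, $e^{-sE}$ stays bounded as $s\to\infty$. The time and noise entries of (6) therefore tend to zero. The middle entry tends to zero outside $M$, and its limit on $M$ gives

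$$X\in\mathfrak c,\qquad X_i=(I-b_ic_i')A_ib_ic_i'\ \ (i\in M),\qquad X_i=0\ \ (i\notin M). \tag{7}$$

In the rest of this step all tuples vanish outside $M$. Put

$$q_i=(I-b_ib_i')A_ib_i,$$

so that $q_i\perp b_i$. The choice $c_i=b_i$ in (7) gives $X^0:=(q_ib_i')_i\in\mathfrak c$.

Now choose $c_i=b_i+t\nu_i$, where $\nu_i\perp b_i$ is constant on blocks. Divide (7) by $t^2$ and let $t\to\infty$. This gives

$$\big(-(\nu_i'q_i)\,b_i\nu_i'\big)_i\in\mathfrak c.$$

Sum these tuples as $\nu_i$ runs through an orthonormal basis of $b_i^\perp$. We obtain $X^1:=(-b_iq_i')_i\in\mathfrak c$.

The entries of $J=X^0+X^1$ are skew-symmetric, so $J\in\mathfrak e$ by Lemma 5(d). Then $-X^0=X^1-J\in\mathfrak c$. Hence $X^0\in\mathfrak e$.

*Step 4: separation by the drifts.* Fix a block $C\subseteq M$. Write $U=U_C$, and let $b$ be the unit vector chosen for this block. Suppose that $q\ne0$ is one of the values $q_i$, $i\in C$, and put

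$$C_q=\{i\in C:\ q_i=q\}.$$

Twins have the same $q_i$, so $C_q$ is a union of classes.

Choose $\nu\perp b$ such that $\nu'q\neq0$ and $\nu'q_i\ne\nu'q$ for $i\in C\setminus C_q$. The tuple $Y=[X^0,\langle b\nu'\rangle_C]$ lies in $\mathfrak e$ and vanishes outside $C$. On $C$,

$$Y_i=q_i\nu'-(\nu'q_i)\,bb',\qquad [Y_i,\,q_ib']=2(\nu'q_i)\,q_ib'.$$

Take a polynomial $\pi$ that equals $1$ at $2\nu'q$ and vanishes at $0$ and at the other values $2\nu'q_i$, $i\in C$. Applying $\pi(\operatorname{ad}Y)$ to $X^0$ gives $\langle qb'\rangle_{C_q}\in\mathfrak e$.

We deduce that $(C_q,V)$ is free, where $V=U+\mathbb Rq$. The set

$$\mathfrak m=\{X\in\mathbb R^{n\times n}:\ \langle X\rangle_{C_q}\in\mathfrak e\}$$

is a Lie algebra. It contains $qb'$, and it is stable under brackets with $\mathfrak a(U)$ because $(C,U)$ is free.

Choose a basis $e_1,\dots,e_r$ of $V$ with $e_1=b$, $e_2=q$ and $e_3,\dots,e_r\in U\cap b^\perp$. Extend it to a basis of $\mathbb R^n$ by vectors in $b^\perp$. Let $E_{jk}$ be the matrix units of this basis. Then $E_{21}=qb'\in\mathfrak m$, while $\mathfrak a(U)$ contains $E_{1k}$ for $k\ge2$ and $E_{j1}$ for $3\le j\le r$.

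It follows that $E_{11}-E_{22}=[E_{12},E_{21}]\in\mathfrak m$. The bracket of this matrix with any of the listed $E_{1k}$ or $E_{j1}$ is a nonzero multiple of that unit, so all of them lie in $\mathfrak m$. So do

$$[E_{j1},E_{1k}]=E_{jk}-\delta_{jk}E_{11},\qquad 2\le j\le r,\quad 2\le k\le n.$$

Together these matrices span $\mathfrak a(V)$. Thus $(C_q,V)$ is free. By subtraction, $(C\setminus C_q,U)$ is free as well.

*Step 5: conclusion.* Maximality of the partition forces $C_q=C$ and $q\in U$. The unit vector $b\in U$ was arbitrary. We have therefore shown that, for every such $b$, the vector $(I-bb')A_ib$ lies in $U$ and is the same for all $i\in C$. This also holds, trivially, when all these vectors vanish.

Hence $U$ is $A_i$-invariant and contains $\mathcal R(B_i)$. By (C1), $U=\mathbb R^n$. For $i,j\in C$, every unit vector is then an eigenvector of $A_i-A_j$, so $A_i-A_j$ is a multiple of the identity. Thus $C$ is complete, a contradiction. ∎

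### D. Directing the noise and reaching the target exactly

The tuple $(A_i-\alpha_iI)_i$ belongs to $\mathfrak h$. By Lemma 6 we may subtract it from the middle entry of $\xi(0)$ without leaving $\mathfrak w$. Lemma 5(b) then gives

$$\big(1,\ (\alpha_iI)_i,\ e^XQe^{X'}\big)\in\mathfrak w\qquad\text{for all }X\in\mathfrak h. \tag{8}$$

Taking $X=(-s\rho_iI)_i$ and letting $s\to\infty$, we find

$$\zeta:=\big(1,(\alpha_iI)_i,0\big)\in\mathfrak w. \tag{9}$$

Thus time can pass while arbitrarily little noise is collected. Conversely, noise can be collected in arbitrarily little time. To state this, define

$$\mathcal V=\{D\in\mathcal S_n^N:\ D_i=0\text{ for noise-free }i\},\qquad \mathcal D=\{D\in\mathcal V:\ (0,0,D)\in\mathfrak w\}.$$

The set $\mathcal D$ is a closed convex cone.

**Lemma 7.** Assume (C1), (H) and $n\ge2$. For every class $C$ and all $p,v\in\mathbb R^n$, the cone $\mathcal D$ contains the tuple whose entries are $(p'Q_jp)\,vv'$ for $j\in C$ and $0$ elsewhere.

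*Proof.* By scaling and closedness, we may suppose that $p'v=1$. In (8), take $X=s\langle vp'-I/n\rangle_C$. On $C$ we have

$$e^{X_j}=e^{-s/n}\big(I+(e^s-1)vp'\big),$$

and elsewhere $e^{X_j}=I$. Multiply (8) by $\varepsilon=e^{-2s(1-1/n)}$ and let $s\to\infty$. Since $n\ge2$, we have $\varepsilon\to0$, while $\sqrt\varepsilon\,e^{X_j}\to vp'$ on $C$. The limit is the required element. ∎

We pass from approximation to equality by the usual fixed-point argument.

**Lemma 8.** Assume (C1) and (H). Let $T>0$, let $F$ be consistent at time $T$, and let $W$ be an interior point of $\mathcal D$ relative to $\mathcal V$. Then $(T,F,W)$ is the effect of a smooth gain on $[0,T]$.

*Proof.* Let $H$ be the group of tuples that are consistent at time $0$. It is isomorphic to the product of a vector space and one copy of $SL(n,\mathbb R)$ for each class. It is therefore connected, and its Lie algebra is $\mathfrak h$. By (2)–(4), the effect of every gain lies in the embedded submanifold

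$$\mathbb M=\big\{\big(t,(e^{\alpha_it}g_i)_i,D\big):\ t\in\mathbb R,\ g\in H,\ D\in\mathcal V\big\}.$$

Put $\bar g=(e^{-\alpha_iT}F_i)_i\in H$, and let $X^{(1)},\dots,X^{(l)}$ be a basis of $\mathfrak h$. Let $D^{(1)},\dots,D^{(d)}$ be a basis of $\mathcal V$, scaled so that $W\pm dD^{(k)}\in\mathcal D$ for all $k$. If $\mathcal V=\{0\}$, omit the variables $y$ below. Define

$$f(t,z,y)=\Big(0,\,I,\,W+\sum_ky_kD^{(k)}\Big)\,\Big(0,\,e^{z_1X^{(1)}}\cdots e^{z_lX^{(l)}}\bar g,\,0\Big)\,\exp t\zeta.$$

This map sends $\theta_0=(T,0,0)$ to $(T,F,W)$. It is a diffeomorphism from an open neighborhood of $\theta_0$ onto an open subset of $\mathbb M$. Let $\Theta$ be a closed ball in that neighborhood, with center $\theta_0$ and radius $r<\min(1,T)$.

Each of the three factors is attainable on $\Theta$. For the last, use (9). For the middle one, use Lemma 6, write $e^{zX}=e^{(z+1)X}e^{-X}$, and note that $\bar g$ is a finite product of exponentials of elements of $\mathfrak h$. For the first, use

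$$W+\sum_ky_kD^{(k)}=\sum_k\Big[\frac{1+y_k}{2d}\big(W+dD^{(k)}\big)+\frac{1-y_k}{2d}\big(W-dD^{(k)}\big)\Big].$$

Hence $f$ is a uniform limit of elementary maps on $\Theta$.

An elementary map gives the effect of a piecewise constant gain $K_\theta$ on an interval $[0,t(\theta)]$. Extend $K_\theta$ by zero. Then $t(\theta)$ is continuous, and $\theta\mapsto K_\theta$ is continuous into $L^1(\mathbb R)$. The range of the latter map is compact, so convolution with one sufficiently narrow smooth kernel changes all $K_\theta$ by a uniformly small amount in $L^1$. By Gronwall's inequality, the effects on $[0,t(\theta)]$ also change by a uniformly small amount.

We thus obtain a continuous map $\hat f:\Theta\to\mathbb M$, as close to $f$ as we wish, whose values are effects of smooth gains. Take it so close that $\psi=f^{-1}\circ\hat f$ is defined and $|\psi(\theta)-\theta|\le r$ on $\Theta$. The map $\theta\mapsto\theta_0+\theta-\psi(\theta)$ sends $\Theta$ into itself, so it has a fixed point $\theta_*$ by Brouwer's theorem. Then $\hat f(\theta_*)=f(\theta_0)=(T,F,W)$. ∎

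### E. Proofs of the theorems

*Proof of Theorem 4.* Let $i$ be noisy. By (C3) there is a $p$ with $p'Q_ip>0$ and $Q_jp=0$ for all twins $j$ of $i$. Lemma 7 gives $\langle vv'\rangle_{\{i\}}\in\mathcal D$ for every $v$. Hence $\mathcal D$ contains all positive semidefinite tuples in $\mathcal V$. Put $W_i=0$ for the noise-free members. Then $W$ is an interior point of $\mathcal D$, and Lemma 8 applies. ∎

It remains to choose $F$ and $W$ to fit given boundary data.

**Lemma 9.** Assume (C2). Given $T>0$, $\Sigma_i^0>0$ and $\Sigma_i^T>0$, there is a tuple $F$, consistent at time $T$, such that

$$W_i:=\Sigma_i^T-F_i\Sigma_i^0F_i'$$

is positive definite for noisy members and zero for noise-free members.

*Proof.* By (C2), the input matrices of the noise-free members are linearly independent, and their span does not meet the convex hull of the other $B_i$. In particular, a noise-free member has no twin. By separation, there is a $\kappa_0$ such that $\operatorname{tr}B_i\kappa_0$ is zero for noise-free members and positive for noisy ones.

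For noise-free $i$, put $F_i=(\Sigma_i^T)^{1/2}(\Sigma_i^0)^{-1/2}$. By linear independence, there is a $\kappa_1$ with $\det F_i=\exp(n\alpha_iT-\operatorname{tr}B_i\kappa_1)$ for all these $i$. Let $\kappa=\kappa_1+s\kappa_0$, and for noisy $i$ put

$$F_i=\exp\big(\alpha_iT-\tfrac1n\operatorname{tr}B_i\kappa\big)\,I.$$

The tuple $F$ is consistent for every $s$. Its noisy entries tend to zero as $s\to\infty$, so any large $s$ will do. ∎

*Proof of Theorem 3.* Clearly 2 implies 1, and 1 implies 3 by Proposition 1. Assume 3. Then (H) holds. Take $F$ and $W$ from Lemma 9 and apply Theorem 4. By (2), the resulting gain solves Problem 1. ∎

## IV. Unknown noise, nonzero means and scalar systems

### A. Steering without knowing the noise directions

In [1] the gain is chosen after the noise covariance is given. The next result says exactly when it can be chosen beforehand. In Problem 2 we call member $i$ noisy if $\mathcal Q_i\neq\{0\}$, and we read (C2) accordingly.

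**Theorem 10.** Let $n\ge2$, and suppose that the family has no twins. Problem 2 has a smooth solution for all $T>0$, $\Sigma_i^0>0$ and $\Sigma_i^T>0$ if and only if (C1), (C2) and the following condition hold.

- **(C4)** For each $i$ there is a $P_i>0$ such that $\operatorname{tr}(P_iQ)$ takes the same value for all $Q\in\mathcal Q_i$.

In particular, for one controllable system with $n\ge2$, a single smooth gain steers $\Sigma^0$ exactly to $\Sigma^T$ for every constant $Q\ge0$ of a given trace.

*Proof.* For necessity, choose $Q_i\in\mathcal Q_i$, nonzero for each noisy member. Proposition 1 gives (C1) and (C2). If a gain solves Problem 2, then by (2) the matrix $W_i(T)$ is the same for all $Q\in\mathcal Q_i$. Its trace is $\operatorname{tr}(P_iQ)$, where

$$P_i=\int_0^T\Phi_i(T,t)'\Phi_i(T,t)\,dt>0.$$

This is (C4).

For sufficiency, take $F_i$ and $W_i$ from Lemma 9. For noisy $i$, the constant in (C4) is positive, so we scale $P_i$ to make it $1$.

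Let $R_1,\dots,R_d$ be a basis of $\mathcal S_n$ consisting of positive semidefinite matrices. Form a larger family by replacing each noisy member with $d$ copies of $(A_i,B_i)$, whose noise covariances are $R_1,\dots,R_d$. This family satisfies (C1) and (H), and the copies of each member form one class.

Identify the symmetric tuples supported on such a class with $\mathcal S_n\otimes\mathcal S_n$, so that $P\otimes V$ is the tuple $(\operatorname{tr}(PR_k)V)_{k=1}^d$. By Lemma 7 and convexity, $P\otimes V\in\mathcal D$ for all $P,V\ge0$.

If $P,V>0$, then for any $X,Y\in\mathcal S_n$ and all small $\varepsilon$,

$$P\otimes V+\varepsilon^2X\otimes Y=\tfrac12(P+\varepsilon X)\otimes(V+\varepsilon Y)+\tfrac12(P-\varepsilon X)\otimes(V-\varepsilon Y)\in\mathcal D.$$

The tensors $X\otimes Y$ include a basis and its negative, and $\mathcal D$ is convex. Hence the tuple that equals $P_i\otimes W_i$ on the class of each noisy $i$ is an interior point of $\mathcal D$.

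Apply Lemma 8 to this tuple, assigning $F_i$ to all copies of member $i$. We get a smooth gain with $\Phi_i(T,0)=F_i$ for all $i$ and, for noisy $i$,

$$\int_0^T\Phi_i(T,t)\,Q\,\Phi_i(T,t)'\,dt=\operatorname{tr}(P_iQ)\,W_i$$

when $Q=R_1,\dots,R_d$. By linearity, this holds for all $Q\in\mathcal S_n$. For $Q\in\mathcal Q_i$ the right side is $W_i$, and (2) gives $\Sigma_i(T)=\Sigma_i^T$. ∎

### B. Nonzero means

Now allow a common feedforward term, so that $u_i=-K(t)x_i+v(t)$.

**Corollary 11.** Let $n\ge2$ and $T>0$. Common piecewise smooth $K$ and $v$ can steer the family between arbitrary nondegenerate Gaussian distributions if and only if (C1)–(C3) hold and the pairs $(A_i,B_i)$ are all different.

*Proof.* The term $v$ does not affect covariances, so (C1)–(C3) are necessary. Members with equal pairs and equal initial means have equal final means, so the last condition is necessary too.

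Conversely, Lemma 12 in the Appendix gives a constant $K_*$ for which the matrices $A_i-B_iK_*$ have pairwise disjoint spectra. Use $K_*$ on $[0,T/2]$. On $[T/2,T]$, put $v=0$ and use Theorem 3 to reach the target covariances.

On the first interval the means obey $\dot{\bar x}_i=(A_i-B_iK_*)\bar x_i+B_iv$. This parallel connection is controllable by the eigenvector test, since every left eigenvector is supported on one member. Choose a smooth $v$ that takes each mean at time $T/2$ to $\Phi_i(T,T/2)^{-1}$ times its target mean. ∎

### C. Scalar systems

Lemma 7 needs $n\ge2$. For $n=1$ the criterion is indeed different.

**Proposition 2.** Let $n=1$. Statements 1 and 2 of Theorem 3 are each equivalent to (C2) together with the following condition: for every noisy $i$, the row vector $B_i$ lies outside the convex hull of $0$ and the $B_j$ of the other noisy members.

*Proof.* Condition (C2) is necessary by Proposition 1. Suppose that the second condition fails at $i$, and let $j$ run over the other noisy members. Then $e^{-2B_i\kappa}\le1+\sum_je^{-2B_j\kappa}$ for every $\kappa$. Use this in (2), with $\kappa=\int_t^TK$. Since $Q_j>0$ and $\Sigma_j^0>0$, we obtain

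$$\Sigma_i(T)\le\gamma\Big(1+\sum_j\Sigma_j(T)\Big),$$

where $\gamma$ does not depend on the gain. So some targets are excluded.

Conversely, (C2) implies (H), and for $n=1$ it also implies (C1). For noisy $i$, choose $\kappa$ such that $B_i\kappa>0$ and $B_i\kappa>B_j\kappa$ for all other noisy $j$. In (8), take $X=(sB_j\kappa)_j$, multiply by $e^{-2sB_i\kappa}$, and let $s\to\infty$. This gives $\langle Q_i\rangle_{\{i\}}\in\mathcal D$. Lemmas 8 and 9 now give statement 2. ∎

## V. Example

Consider $N$ species of inertial particles, each with position and velocity as its state, and let

$$A_i=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B_i=\begin{bmatrix}0\\ \beta_i\end{bmatrix},\qquad \beta_i\neq0.$$

One may think of $\beta_i$ as a ratio of charge to mass. The example in [1] is one species with $\beta=1$ and $Q=\operatorname{diag}(1,0)$. Here all species share the same two scalar gains.

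Suppose that all species are noisy and the $\beta_i$ are different. Theorem 3 says that all $3N$ covariance entries can be assigned, subject only to positive definiteness, if and only if the $\beta_i$ have the same sign. This holds for every $N$ and every $T$. If instead $\beta_1=-\beta_2$, no gain can reduce the product $\det\Sigma_1\det\Sigma_2$.

Condition (C3) allows a value of $\beta$ to be shared by two species, but not by three. The two must have noise covariances of rank one with different ranges, for instance noise in position for one and noise in velocity for the other. If $N\ge2$ and even one species is noise-free, then (C2) fails.

Finally, take one species with $\beta=1$. The constant gain $K=[1,\ 0]$ rotates the phase plane at unit speed, and (2) gives

$$\Sigma(\pi)=\Sigma^0+\frac\pi2(\operatorname{tr}Q)\,I.$$

For this horizon and target, the direction of the noise plays no role. Theorem 10 shows that the same can be arranged for every horizon and every positive definite target.

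## Appendix

**Lemma 12.** Let $(A_1,B_1)\ne(A_2,B_2)$ be controllable pairs of the same size. For all $K$ outside the zero set of a nonzero polynomial, $A_1-B_1K$ and $A_2-B_2K$ have no common eigenvalue.

*Proof.* Regard $\chi_i(s,K)=\det(sI-A_i+B_iK)$ as a real polynomial in $s$ and the entries of $K$. We first show that it is irreducible. It is monic in $s$, so a proper factorization could be taken to have two factors that are monic and of positive degree in $s$.

By Heymann's lemma [17], there are $K_1$ and $u$ such that $(A_i-B_iK_1,B_iu)$ is controllable. Single-input pole placement then gives an affine map $a\mapsto K(a)$ with

$$\chi_i(s,K(a))=s^n+a_1s^{n-1}+\dots+a_n.$$

The right side is irreducible in $\mathbb R[s,a]$, because it is monic of degree one in $a_n$. Hence $\chi_i$ is irreducible.

If the resultant of $\chi_1$ and $\chi_2$ with respect to $s$ vanished identically, they would have a common factor and so would be equal. Comparing their terms of degree zero and one in $K$ would give

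$$(sI-A_1)^{-1}B_1=(sI-A_2)^{-1}B_2.$$

Then $A_1^kB_1=A_2^kB_2$ for all $k\ge0$. It would follow that $B_1=B_2$ and $(A_1-A_2)A_1^kB_1=0$ for all $k$, and controllability would give $A_1=A_2$. The resultant is therefore the required nonzero polynomial. ∎
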